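# An exact criterion for the quasi-Hadamard differentiability of distortion risk functionals and its application to plug-in estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Zähle (2010) obtained limit laws for plug-in estimates of distortion risk measures from quasi-Hadamard differentiability in a weighted sup-norm. Their distortion function is Lipschitz and piecewise differentiable, and later work covers concave ones. We give a necessary and sufficient condition for this differentiability which applies to every distortion function and every distribution function in the domain. The norm is given by a unimodal envelope. The directions are negligible relative to the envelope in the tails, and jump only where the distribution function or the envelope does. We then show that, for suitable envelopes and under one tail integral condition, the criterion holds for almost every member of a proportional odds family, however irregular the distortion function is. The integral contains an iterated logarithm, which cannot be replaced by a monotone factor of smaller order. Central limit theorems for independent and strongly mixing data follow.

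*AMS subject classifications:* 60F05, 62G20, 62G30

*Keywords:* Functional delta method; Quasi-Hadamard derivative; Distortion risk measure; L-statistic; Singular measure; Maximal function

## 1. Introduction

Let $g:[0,1]\to[0,1]$ be a distortion function, that is, a nondecreasing function with $g(0)=0$ and $g(1)=1$. This article concerns the functional

$$\rho_g(F):=\int_{-\infty}^0 g(F(t))\,dt-\int_0^\infty\big(1-g(F(t))\big)\,dt \tag{1}$$

on the set $\mathbb F_g$ of all distribution functions (df) for which both integrals are finite. The Value-at-Risk and the Average Value-at-Risk have this form, and the value of $-\rho_g$ at an empirical df is an L-statistic.

For independent data and regular score functions, the limit theory of L-statistics is classical [13,7]. To reach other estimates of $F$ and dependent data, Beutner and Zähle [2] introduced quasi-Hadamard differentiability and proved a delta method for it. Their Theorem 2.2 establishes this differentiability for $\rho_g$ in the sup-norm with weight $\phi_\lambda(t)=(1+|t|)^\lambda$, $\lambda>1$. It requires $g$ to be continuous and piecewise differentiable with bounded derivative, and $F$ to have no flat piece at the level of a kink of $g$. Finitely many jumps of $g$ can be added if $F$ has a positive derivative at the corresponding quantiles.

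Krätschmer, Schied and Zähle [5, Theorem 2.7] admit general weights and unbounded derivatives, provided $g$ is continuous and concave. Kaji [4] and Beare and Kaji [1] differentiate the quantile map in integral norms instead. The result of [1] covers Lipschitz $g$ when the quantile function is integrable and locally absolutely continuous. All of these are sufficient conditions for the differentiability of $\rho_g$, and all rest on some smoothness of $g$ or of the quantile function.

We improve Theorems 2.2 and 2.5 of [2] in two ways.

First, Theorem 2.2 below characterizes differentiability in weighted sup-norms for arbitrary $g$ and $F\in\mathbb F_g$, tangentially to the space $\mathbb C_w$ defined in Section 2. The criterion has two parts. The difference quotients of $h\mapsto\int_I g(F+h)\,dt$ must converge for sufficiently many intervals $I$. Moreover, the oscillation of $\rho_g$ over a ball of radius $h$, for which there is an explicit expression, must be $O(h)$. The two cited theorems of [2,5] are consequences. The derivative need not be the familiar $\int g'(F)V\,dt$. In Section 3.2 this integral vanishes identically and $g$ is continuous, yet the plug-in estimate has a nondegenerate normal limit.

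Second, the criterion is typically satisfied. Under a tail condition, it holds at almost every member of the proportional odds family generated by $F$, without any regularity of $g$ or $F$ (Theorem 4.1). The tail condition is of the type used in [5], with an additional iterated logarithm, and Theorem 4.2 shows that this factor has the optimal order. As an application, the central limit theorem of [2] for strongly mixing data holds at almost every member of the family, under unchanged mixing and tail assumptions, for every $g$ with $g(u)+1-g(1-u)=O(u)$.

Some of our tools have well-known antecedents. Trapping a monotone functional between simple perturbations is the usual way to differentiate a quantile [14, Chapter 21]. Borwein, Burke and Lewis [3] proved that functions which are monotone for a cone with nonempty interior are differentiable almost everywhere. Their theorem does not give ours, because the df have empty interior and a one-parameter family may lie entirely within its null set. The limits in our local condition are akin to the intersection measures in [8, Chapter 13]. In Section 4 we sum weak-type estimates in the manner of Stein and Weiss [12].

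## 2. A criterion for differentiability, and the limit law of plug-in estimates

We extend $g$ by $0$ on $(-\infty,0)$ and by $1$ on $(1,\infty)$, and fix a df $F$. It is convenient to describe the norm by the reciprocal $w$ of the weight. Let $w:\mathbb R\to[0,1]$ be càdlàg and not identically zero. Suppose that, for some $c\in\mathbb R$, it is nondecreasing on $(-\infty,c)$ and nonincreasing on $[c,\infty)$.

A *window* is a bounded interval $[s,t)$, $s<t$, on which $\inf w>0$. Equivalently, $w(s)>0$ and $w(t-)>0$. We call $w$ an *envelope for $F$* if, for all $s<t$,

$$F(s)+w(s)>0\ \text{ and }\ 1-F(t-)+w(t-)>0\quad\Longrightarrow\quad [s,t)\text{ is a window}. \tag{2}$$

The choice $w=1/\phi_\lambda$ of [2] is always an envelope. If $F$ is not a point mass, then $w=(F(1-F))^\kappa$, $\kappa>0$, is one as well. So is the choice $w=\mathbb 1_{[a,b)}/\phi$ of [5], where $a,b$ are the endpoints of the support and $\phi\ge1$ is a continuous U-shaped weight.

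Let $\mathbb D_w$ be the space of càdlàg functions $V$ with
$$\|V\|_w:=\inf\{C\ge0:|V|\le Cw\}<\infty,$$
and let $J$ be the countable set of points where $F$ or $w$ jumps. We write $\mathbb C_w^*$ for the space of all $V\in\mathbb D_w$ that are continuous off $J$. Its subspace $\mathbb C_w$ consists of those $V$ which, for every $\varepsilon>0$, satisfy $|V|\le\varepsilon w$ outside some window.

**Definition 2.1** (*Quasi-Hadamard differentiability*). Let $\mathbb C$ be $\mathbb C_w$ or $\mathbb C_w^*$, and let $F\in\mathbb F_g$. A triplet $(V,(V_n),(h_n))$ is *admissible* if $V\in\mathbb C$, $V_n\in\mathbb D_w$, $\|V_n-V\|_w\to0$, $0<h_n\to0$ and $F+h_nV_n\in\mathbb F_g$. In this case $V$ is called *attainable*. We call $\rho_g$ *directionally differentiable* at $F$ tangentially to $\mathbb C$ if there is a continuous map $\dot\rho:\mathbb C\to\mathbb R$ such that

$$\frac{\rho_g(F+h_nV_n)-\rho_g(F)}{h_n}\longrightarrow\dot\rho(V) \tag{3}$$

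for every admissible triplet. We call it *linearly differentiable* if $\dot\rho$ can also be chosen linear.

The first notion is that of [5], and it is all that the delta method needs. The second is the property proved in [2, Theorem 2.2]. Negative $h_n$ are then covered by changing the sign of $V_n$.

For a bounded interval $I$ and $h\ne0$, put

$$K_h(I):=\frac1h\int_I\big(g(F(x)+h)-g(F(x))\big)\,dx\ \ge 0.$$

For $h>0$, put

$$U_h(x):=1\wedge\inf_{y\ge x}\big(F(y)+hw(y)\big),\qquad L_h(x):=0\vee\sup_{y\le x}\big(F(y)-hw(y)\big).$$

These functions are nondecreasing and right-continuous, and
$$F-hw\le L_h\le F\le U_h\le F+hw.$$
Every df $G$ with $\|G-F\|_w\le h$ lies between $L_h$ and $U_h$. For a Borel set $E$ let

$$\Delta_h(E):=\frac1h\int_E\big(g(U_h)-g(L_h)\big)\,dx\ \le\ \frac1h\int_E\big(g(F+hw)-g(F-hw)\big)\,dx. \tag{4}$$

A window with endpoints in a set $D$ is called a *$D$-window*. We use the following conditions.

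- **(C1)** There is a dense set $D\supset J$ such that, for every $D$-window $I=[s,t)$, the finite limit $m_+(I):=\lim_{h\downarrow0}K_h(I)$ exists if $F(t-)<1$, and the finite limit $m_-(I):=\lim_{h\uparrow0}K_h(I)$ exists if $F(s)>0$.
- **(C2)** $\limsup_{h\downarrow0}\Delta_h(\mathbb R)<\infty$.
- **(C3)** The set $D$ in (C1) can be chosen so that $m_+(I)=m_-(I)$ whenever both are defined.
- **(C4)** For every $\varepsilon>0$ there is a window $I$ with $\limsup_{h\downarrow0}\Delta_h(\mathbb R\setminus I)\le\varepsilon$.

The set functions $m_\pm$ are nonnegative and finitely additive. For $0\le V\in\mathbb C_w^*$ we define

$$m_\pm(V):=\sup\sum_i c_i\,m_\pm(I_i). \tag{5}$$

The supremum is over finite families of disjoint $D$-windows $I_i$ on which $m_\pm$ is defined, and constants with $0<c_i\le\inf_{I_i}V$. The empty sum is $0$. If $J=\emptyset$, then (C1) asks for vague convergence of the measures $K_h$, and (5) is the integral against the limit.

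**Theorem 2.2** (*Characterization of differentiability*). *Let $g$ be any distortion function, let $F\in\mathbb F_g$, and let $w$ be an envelope for $F$.*

(i) *$\rho_g$ is directionally differentiable at $F$ tangentially to $\mathbb C_w$ if and only if* (C1) *and* (C2) *hold. In this case, for every attainable $V$,*

$$\dot\rho(V)=m_+(V^+)-m_-(V^-), \tag{6}$$

*and both terms are finite.*

(ii) *$\rho_g$ is linearly differentiable at $F$ tangentially to $\mathbb C_w$ if and only if* (C1)–(C3) *hold.*

(iii) *Under* (C4), *assertions* (i) *and* (ii) *remain true with $\mathbb C_w^*$ in place of $\mathbb C_w$.*

The proof uses three elementary facts, in which $D\supset J$ is dense.

*Enlargement.* Every window lies in a $D$-window $[s,t)$ with $s\le c\le t$. This follows from the shape of $w$, since an endpoint outside $J$ can be moved slightly outwards.

*Partitions.* Given $V\in\mathbb C_w^*$ and $\eta>0$, every $D$-window splits into finitely many $D$-windows on which $V$ oscillates by at most $\eta$. Indeed, $V$ is càdlàg, and a partition point outside $J$ is a continuity point that can be moved into $D$.

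*Reflection.* Replace $F(x)$, $w(x)$, $V(x)$ and $g(u)$ by $1-F((-x)-)$, $w((-x)-)$, $-V((-x)-)$ and $1-g(1-u)$. This preserves the setting and changes the sign of $\rho_g$. It exchanges the roles of $U_h$ and $L_h$, and those of $m_+$ and $m_-$.

We also need a lemma.

**Lemma 2.3.** *There is $q\in(0,1]$ such that $U_h\ge1\wedge(F+qhw)$ on $(-\infty,c)$ for all small $h>0$. For every window $I$ there is $q_I>0$ such that $U_h\ge1\wedge(F+q_Ih)$ on $I$ for all small $h>0$. Consequently,* (C2) *implies*
$$C_I:=\limsup_{h\to0}K_h(I)<\infty.$$

**Proof.** Let $w(t-)>0$. We claim that, for some $q'\in(0,1]$ and all small $h$,

$$F(y)+hw(y)\ge1\wedge\big(F(t-)+q'h\big),\qquad y\ge t. \tag{7}$$

This is clear if $F(t-)=1$. Otherwise put $u=(1+F(t-))/2$ and $t'=\inf\{F\ge u\}\ge t$. Since $F(t'-)<1$, (2) shows that $w$ is bounded away from zero on $[t,t')$. For $y\ge t'$ and small $h$ we have $F(y)\ge u\ge F(t-)+h$. This proves (7).

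Let $x\in I=[s,t)$. For $y\in[x,t)$ we have $F(y)+hw(y)\ge F(x)+h\inf_Iw$. Together with (7), this gives the second assertion.

The first assertion is trivial if $w(c-)=0$. Otherwise use (7) with $t=c$, together with $w(y)\ge w(x)$ for $x\le y<c$.

Finally, $K_{q_Ih}(I)\le\Delta_h(\mathbb R)/q_I$ for small $h>0$, and reflection handles negative $h$. $\square$

**Proof of Theorem 2.2.** *Step 1: sufficiency in* (i). Let $C_0$ be the upper limit in (C2). Take an admissible triplet, and put
$$G_n=F+h_nV_n,\qquad P_n(E):=\frac1{h_n}\int_E\big(g(G_n)-g(F)\big)^+dx.$$
With $M>\sup_n\|V_n\|_w$ we have $G_n\le U_{Mh_n}$, so $\limsup_n P_n(\mathbb R)\le MC_0$. Since $G_n\le1$, we also have

$$\inf_{[s,t)}V>0\quad\Longrightarrow\quad F(t-)<1. \tag{8}$$

We show that $P_n(\mathbb R)\to m_+(V^+)$.

Take $I_i,c_i$ as in (5) for $V^+$, and let $0<\eta<\min_i c_i$. For large $n$ we have $V_n\ge c_i-\eta$ on $I_i$, and hence
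$$P_n(I_i)\ge(c_i-\eta)K_{(c_i-\eta)h_n}(I_i).$$
It follows that $\liminf_n P_n(\mathbb R)\ge m_+(V^+)$. In particular, $m_+(V^+)$ is finite.

For the upper bound, fix $\varepsilon>0$. Choose a $D$-window $I=[s,t)$ with $s\le c\le t$ outside which $|V|\le\varepsilon w$. For large $n$ we then have $|V_n|\le2\varepsilon w$ outside $I$. On $[t,\infty)$, the monotonicity of $G_n$ gives $G_n\le U_{2\varepsilon h_n}$. On $(-\infty,s)$, Lemma 2.3 gives $G_n\le U_{2\varepsilon h_n/q}$. Therefore

$$\limsup_nP_n(\mathbb R\setminus I)\le2\varepsilon C_0/q. \tag{9}$$

Split $I$ into $D$-windows $I_i$ on which $V$ oscillates by at most $\eta$, and put $c_i=\inf_{I_i}V$. For large $n$ we have $V_n\le c_i+2\eta$ on $I_i$. If $c_i>0$, then $m_+(I_i)$ is defined by (8), and
$$\limsup_nP_n(I_i)\le(c_i+2\eta)\,m_+(I_i).$$
The remaining windows together contribute at most $2\eta K_{2\eta h_n}(I)$. Thus
$$\limsup_nP_n(I)\le m_+(V^+)+4\eta C_I.$$
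Letting first $\eta$ and then $\varepsilon$ tend to zero gives $P_n(\mathbb R)\to m_+(V^+)$. By reflection, the negative parts converge to $m_-(V^-)$. So (3) holds with the limit (6).

Continuity follows by a standard diagonal argument (cf. [10]). Let attainable directions $V^k$ converge to $V\in\mathbb C_w$. From an admissible triplet for $V^k$, pick a term $(W_k,h_k)$ with $h_k\le1/k$ and $\|W_k-V^k\|_w\le1/k$ whose difference quotient is within $1/k$ of $\dot\rho(V^k)$. Then $(V,(W_k),(h_k))$ is admissible, so $V$ is attainable and $\dot\rho(V^k)\to\dot\rho(V)$. Thus (6) is continuous on a closed subset of $\mathbb C_w$, and Tietze's theorem extends it to $\mathbb C_w$.

*Step 2: sufficiency in* (ii). Choose $r\in D$ with $F(r)>0$ and $F(r-)<1$. A median will do if it belongs to $J$, and otherwise a nearby point of $D$ will do. For every $D$-window put
$$m(I):=m_+\big(I\cap(-\infty,r)\big)+m_-\big(I\cap[r,\infty)\big),$$
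where the empty set has mass zero. By (C3), the additive set function $m$ extends both $m_+$ and $m_-$. Define $m(V)$ for $V\ge0$ as in (5). By the partition property, this is the monotone limit of Darboux integrals over $D$-windows. It is therefore additive and positively homogeneous.

We check that $m(w)<\infty$. By (2) and enlargement, there is a $D$-window $I_0=[s_0,t_0)$ with $c,r\in[s_0,t_0]$. Consider disjoint $D$-windows $I_i\subset(-\infty,s_0)$ and constants $0<c_i\le\inf_{I_i}w$. Lemma 2.3 gives
$$\sum_ic_i\,m(I_i)=\lim_{h\downarrow0}\frac1h\sum_i\int_{I_i}\big(g(F+c_ih)-g(F)\big)\,dx\le C_0/q.$$
Reflection bounds the contribution of $[t_0,\infty)$, and $I_0$ contributes at most $m(I_0)$.

Hence $V\mapsto m(V^+)-m(V^-)$ is a bounded linear functional on $\mathbb C_w^*$. By (8) and its reflection, it agrees with (6) at every attainable $V$.

*Step 3: necessity of* (C2). The function equal to $F$ on $(-\infty,-k)$ and to $U_h$ on $[-k,\infty)$ belongs to $\mathbb F_g$ and is within distance $h$ of $F$. Letting $k\to\infty$ and using reflection, we obtain
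$$\sup\big\{|\rho_g(G)-\rho_g(F)|:G\in\mathbb F_g,\ \|G-F\|_w\le h\big\}\ge h\Delta_h(\mathbb R)/2.$$
If (C2) fails, there are thus $h_n\downarrow0$ and $G_n\in\mathbb F_g$ with $\|G_n-F\|_w\le h_n$ and
$$k_n:=|\rho_g(G_n)-\rho_g(F)|/h_n\to\infty.$$
Put $h_n'=h_n\min\{k_n^{1/2},h_n^{-1/2}\}$ and $V_n=(G_n-F)/h_n'$. The triplet $(0,(V_n),(h'_n))$ is admissible, but its difference quotients have modulus at least $k_n^{1/2}$. This contradicts (3).

*Step 4: necessity of* (C1). Fix a rational $u\in(0,1)$ and put $u'=(1+u)/2$. Let $b$ equal $1$ on $[0,u]$ and $0$ on $[u',1]$, and be linear in between. Define
$$A_h(s):=\frac1h\int_s^\infty\big(g(F+hb(F))-g(F)\big)\,dx,\qquad \bar A(s):=\limsup_{h\downarrow0}A_h(s).$$

Let $w(s)>0$. Let $\chi:\mathbb R\to[0,1]$ be nondecreasing, càdlàg, continuous off $J$ and zero on $(-\infty,s)$. By (2), $V=\chi\,b(F)$ vanishes outside a window, so $V\in\mathbb C_w$. For $x<y$,
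$$V(y)-V(x)\ge-\frac{F(y)-F(x)}{u'-u}.$$
Hence $F+hV$ is nondecreasing for small $h>0$. It differs from $F$ only on a bounded set, so it belongs to $\mathbb F_g$, and (3) applies with $V_n=V$.

If $s\in J$, take $\chi=\mathbb 1_{[s,\infty)}$. This shows that $A_h(s)$ converges to $\dot\rho(\chi b(F))$. In general, take the function $\chi_{s,s'}$ that rises linearly from $0$ to $1$ on $[s,s']$. The monotonicity of $g$ gives

$$\bar A(s')\le\dot\rho\big(\chi_{s,s'}b(F)\big)\le\liminf_{h\downarrow0}A_h(s)\le\bar A(s). \tag{10}$$

Thus $\bar A$ is finite and nonincreasing on the interior of $\{w>0\}$, and $A_h$ converges at each of its continuity points there.

Collect the discontinuities of $\bar A$ in this interior for all rational $u$, together with their counterparts under reflection. Let $D$ be the union of $J$ and the complement of this countable set.

Let $[s,t)$ be a $D$-window with $F(t-)<1$, and choose a rational $u\ge F(t-)$ in $(0,1)$. Then $K_h([s,t))=A_h(s)-A_h(t)$. The first term converges, and so does the second if $w(t)>0$. If $w(t)=0$, then $t\in J$ and (2) forces $F(t)=1$, so $A_h(t)=0$. Thus $m_+([s,t))$ exists. Reflection yields $m_-$.

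*Step 5: necessity of* (C3). Suppose $\dot\rho$ is linear. Take $D$ from Step 4, a $D$-window $[s,t)$ with $F(s)>0$ and $F(t-)<1$, and $u$ as above. For small $\delta>0$, let $\chi_1=\mathbb 1_{[s,\infty)}$ if $s\in J$, and $\chi_1=\chi_{s,s+\delta}$ otherwise. Let $\chi_2=\mathbb 1_{[t,\infty)}$ if $t\in J$, and $\chi_2=\chi_{t-\delta,t}$ otherwise. The function $\chi_1-\chi_2$ vanishes outside $[s,t)$, and $b(F)=1$ on $[s,t)$. By Step 4,
$$m_+([s,t))=\lim_{\delta\downarrow0}\big[\dot\rho(\chi_1b(F))-\dot\rho(\chi_2b(F))\big]=\lim_{\delta\downarrow0}\dot\rho(\chi_1-\chi_2).$$
Reflection gives $m_-([s,t))=-\lim_{\delta\downarrow0}\dot\rho(\chi_2-\chi_1)$, which is the same number.

*Step 6: proof of* (iii). Necessity follows by restriction to $\mathbb C_w$. For sufficiency, the tail property of $V\in\mathbb C_w$ was used only in (9). For $V\in\mathbb C_w^*$, replace (9) by the bound $P_n(\mathbb R\setminus I)\le M\Delta_{Mh_n}(\mathbb R\setminus I)$ and apply (C4). $\square$

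We now pass to estimates $F_n$ of $F$. Weak convergence, written $\rightsquigarrow$, is understood in terms of outer expectations as in [14, Chapter 18].

**Theorem 2.4** (*Limit law of $\rho_g(F_n)$*). *In the setting of Theorem 2.2, assume* (C1) *and* (C2). *Let $F_n$ take values in $\mathbb F_g$, with $F_n-F\in\mathbb D_w$. Suppose that $r_n\to\infty$ and $r_n(F_n-F)\rightsquigarrow B$ in $\mathbb D_w$, where $B$ is Borel measurable with values in $\mathbb C_w$. Then*

$$r_n\big(\rho_g(F_n)-\rho_g(F)\big)\rightsquigarrow m_+(B^+)-m_-(B^-).$$

*If* (C3) *holds and $B$ is tight and centered Gaussian, the limit is centered normal, possibly degenerate. Under* (C4), *$B$ may take values in $\mathbb C_w^*$.*

**Proof.** Let $E_n=\{V\in\mathbb D_w:F+V/r_n\in\mathbb F_g\}$, and define $\Phi_n(V)=r_n(\rho_g(F+V/r_n)-\rho_g(F))$ on $E_n$. By Theorem 2.2, $\Phi_n(V_n)\to\dot\rho(V)$ along every subsequence on which $V_n\in E_n$ converges to a point $V$ of the tangent space. The extended continuous mapping theorem [14, Theorem 18.11] gives the weak limit $\dot\rho(B)$.

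By the portmanteau theorem, $B$ lies almost surely in the closure of $\bigcup_{n\ge N}E_n$ for every $N$. So $B$ is almost surely attainable, and (6) applies. Under (C3), $\dot\rho$ can be chosen continuous and linear, which gives normality. $\square$

**Remark 2.5.** Conditions (C1) and (C2) are necessary for differentiability. We do not claim that they are necessary for a limit theorem for one particular estimator. Likewise, (C4) is only claimed to be sufficient for the passage to $\mathbb C_w^*$. $\diamond$

## 3. Examples

### 3.1. Lipschitz and concave distortion functions

We write $g'_+$ and $g'_-$ for the right and left derivatives of $g$.

**Corollary 3.1.** *Let $F\in\mathbb F_g$, and let $w$ be an envelope for $F$.*

(a) *If $g$ is Lipschitz and $w$ is integrable, then* (C2) *and* (C4) *hold. Suppose also that $g'_+(F(x))$ exists for almost all $x$ with $F(x)<1$, and $g_-'(F(x))$ for almost all $x$ with $F(x)>0$. Then* (C1) *holds with $m_\pm(I)=\int_Ig'_\pm(F)\,dx$.*

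(b) *If $g$ is concave, then* (C2) *alone is necessary and sufficient for directional differentiability tangentially to $\mathbb C_w$, with $m_\pm$ as in* (a). *Both* (C2) *and* (C4) *hold if $F>0$ almost everywhere on $\{w>0\}$ and $\int_{\{w>0\}} w\,g(F)/F\,dx<\infty$.*

**Proof.** (a) The quotient $h^{-1}(g(F+hw)-g(F-hw))$ is bounded by a multiple of $w$. The windows exhaust $\{w>0\}$ up to a null set, so (4) gives (C2) and (C4). Dominated convergence gives (C1).

(b) On the windows in (C1), the difference quotients of $g$ are monotone in $h$ for small $h$ of the relevant sign. By Lemma 2.3 and monotone convergence, (C2) implies (C1) with the stated limits. Concavity also gives $g(F+hw)-g(F-hw)\le2hw\,g(F)/F$ where $F>0$, so (4) proves the last assertion. $\square$

Together with Theorem 2.2(iii), part (a) yields [2, Theorem 2.2] and part (b) yields [5, Theorem 2.7]. The assumptions made there about the kinks of $g$ ensure (C3).

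### 3.2. A singular distortion function and a singular quantile function

We use the classical decomposition of the uniform law into two singular factors. Let $\epsilon_k,\epsilon_k'$ be independent and uniform on $\{0,1\}$, and put
$$Y=\sum_{k\ge1}2\epsilon_k4^{-k},\qquad Z=\sum_{k\ge1}\epsilon'_k4^{-k}.$$
Then $Y+Z$ is uniform on $[0,1]$. Let $g$ be the df of $Y$. Let $F$ equal $0$ on $(-\infty,0)$ and $1$ on $[1,\infty)$, and on $[0,1)$ let it be the right-continuous quantile function of $2/5-Z$. Both $g$ and the quantile function of $F$ are continuous and singular.

The number $2/5$ has the unique base-4 expansion $0.1212\ldots$. So the supports of $Y$ and $2/5-Z$ meet only at $0.0202\ldots=2/15$, which corresponds to $Z=0.1010\ldots$. These digits are not eventually constant, so $2/15$ is a two-sided accumulation point of the support of $2/5-Z$. Since $F$ is strictly increasing on $[0,1)$, there is exactly one $x_0\in(0,1)$ with $F(x_0)=2/15$, and $F$ is continuous there.

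**Proposition 3.2.** *For these $g$ and $F$, and for $w=(F(1-F))^{1/4}$, the functional $\rho_g$ is linearly differentiable at $F$ tangentially to $\mathbb C_w$, with $\dot\rho(V)=V(x_0)$. The empirical df $\hat F_n$ of i.i.d. observations from $F$ satisfies*
$$\sqrt n\big(\rho_g(\hat F_n)-\rho_g(F)\big)\rightsquigarrow N(0,26/225).$$

**Proof.** The windows are the intervals $[s,t)\subset[0,1)$. Let $\xi$ be uniform on $[0,1)$ and independent of $Y$. Then
$$|h|K_h(I)=\mathbb P\big(\xi\in I,\ Y-F(\xi)\text{ lies between }0\text{ and }h\big).$$
The variable $Y-F(\xi)$ is uniform on $[-2/5,3/5]$. Hence $K_h([0,1))=1$ for small $|h|$, which gives (C2).

By compactness of the two supports, $|Y-F(\xi)|\le|h|$ forces $F(\xi)$ to be close to $2/15$ when $|h|$ is small. It therefore forces $\xi$ to be close to $x_0$. Thus (C1) and (C3) hold with $D=\mathbb R\setminus\{x_0\}$ and $m_\pm(I)=\mathbb 1_I(x_0)$. Theorem 2.2 gives the derivative. Theorem 2.4 and Corollary A.2 give a normal limit with variance $\frac2{15}\cdot\frac{13}{15}$. $\square$

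Here $g$ is constant near $F(x)$ for every $x\in[0,1)\setminus\{x_0\}$. The formula $\int g'(F)V\,dx$ would therefore predict variance zero.

### 3.3. Independent and strongly mixing data

We consider strictly stationary sequences $(X_i)$ of two types, each with an exponent $\kappa_0$.

- **(I)** The $X_i$ are independent, and $\kappa_0:=1/2$.
- **(M)** The marginal df is continuous, the strong mixing coefficients satisfy $\alpha(n)=O(n^{-\vartheta})$ with $\vartheta>1+\sqrt2$, and $\kappa_0:=(\vartheta-1)/(2\vartheta)$.

For a df $F$ put $f:=F(1-F)$. The proportional odds family generated by $F$ (cf. [6]) is

$$F_\theta:=\frac{e^\theta F}{1-F+e^\theta F},\qquad\theta\in\mathbb R. \tag{11}$$

Its members have the same support and the same jump points as $F$, and their tails agree with those of $F$ up to bounded factors.

**Theorem 3.3** (*Asymptotic normality for almost every parameter*). *Fix one of the types* (I), (M) *and its exponent $\kappa_0$. Suppose that*

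(a) *$g$ is a distortion function with $g(u)+1-g(1-u)\le Mu^\beta$ on $[0,1]$, for some $M<\infty$ and $\beta\in(0,1]$,*

(b) *$F$ is not a point mass, and $\int_{\{f>0\}}f^{\kappa+\beta-1}dt<\infty$ for some $\kappa\in(0,\kappa_0)$.*

*Then there is a Lebesgue null set with the following property. For every $\theta$ outside it, and every sequence of the given type with marginal df $F_\theta$, the empirical df satisfies*
$$\sqrt n\big(\rho_g(\hat F_n)-\rho_g(F_\theta)\big)\rightsquigarrow N(0,\sigma^2)$$
*for some $\sigma^2\in[0,\infty)$.*

**Proof.** Take $\kappa'\in(\kappa,\kappa_0)$ and $w=f^{\kappa'}$. The function $\psi$ of Section 4 satisfies $\psi(F)\le Mf^{\beta-1}$, so (b) implies condition (12) below. By Theorem 4.1, (C1)–(C3) hold at $F_\theta$ for almost every $\theta$. The functions $F_\theta(1-F_\theta)$ and $f$ agree up to bounded factors. Hence Corollary A.2 supplies the weak convergence required in Theorem 2.4. $\square$

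If $f(t)=O(|t|^{-\gamma})$, then (b) holds whenever $\gamma(\kappa_0+\beta-1)>1$. For $\beta=1$ this means $\gamma>2$ in case (I) and $\gamma>2\vartheta/(\vartheta-1)$ in case (M). These are the tail assumptions of Theorems 3.1 and 3.9 in [2]. Here, however, $g$ may have a dense set of jumps and a singular continuous part.

The null set cannot be omitted. This is already seen for the Value-at-Risk when $F_\theta$ is flat at the relevant level.

## 4. Differentiability at almost every member of a family

We keep the notation $f=F(1-F)$ and (11), and put $S=\{f>0\}$. Fix $\delta\in(0,1/2)$. The behavior of $g$ at the endpoints is measured by
$$\psi(u):=\begin{cases}\sup_{u\le v\le\delta}\ g(v)/v,&0<u\le\delta,\\[2pt] 0,&\delta<u<1-\delta,\\[2pt] \sup_{1-u\le v\le\delta}\ (1-g(1-v))/v,&1-\delta\le u<1.\end{cases}$$

**Theorem 4.1** (*Differentiability almost everywhere*). *Let $g$ be any distortion function, $F$ a df, and $w$ an envelope for $F$. Suppose that*

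(a) *$w\ge c_0f$ for some $c_0>0$, and every window $[s,t)$ satisfies $F(s)>0$ and $F(t-)<1$,*

(b) *the following integral is finite:*

$$\int_S w\,\psi(F)\,\log\log(1/f)\,dt<\infty. \tag{12}$$

*Then $F_\theta\in\mathbb F_g$ for all $\theta$. For Lebesgue almost every $\theta$, the functional $\rho_g$ is linearly differentiable at $F_\theta$ tangentially to $\mathbb C_w^*$.*

Assumption (a) holds for $w=f^\kappa$, $0<\kappa\le1$. It also holds for $w=1/\phi_\lambda$ if $0<F<1$ and $f(t)=O(|t|^{-\lambda})$. If $g$ is constant near $0$ and near $1$, then (b) is automatic for small $\delta$. For concave $g$ we have $\psi(u)=g(u)/u$ near zero, which relates (12) to the integrability condition of [5].

**Proof of Theorem 4.1.** By (a), $w$ vanishes off $S$. It is an envelope for every $F_\theta$, and $J$ does not depend on $\theta$. With $f_\theta=F_\theta(1-F_\theta)$, we have on $S$

$$\partial_\theta F_\theta=f_\theta,\qquad|\partial_\theta\log f_\theta|\le1. \tag{13}$$

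Fix $A\ge1$. It suffices to treat $\theta\in[-A,A]$. Put $H=e^{A+1}$, and let $C$ denote constants that do not depend on $j$, $h$ or $\theta$.

*Step 1: a decomposition.* Let $\Psi=\psi(F)+\mathbb 1_{\{\delta/H<F<1-\delta/H\}}$. The added indicator lives on a bounded set on which $f$ is bounded away from zero. So (12) also holds with $\Psi$ in place of $\psi(F)$.

Where $0<F\le\delta/H$, we have
$$g(F_{A+1})\le g(HF)\le HF\psi(F).$$
A symmetric bound holds in the right tail. Since $f\le w/c_0$, these bounds show that $F_\theta\in\mathbb F_g$. They also give

$$g(F_{A+1})-g(F_{-A-1})\le Cf\Psi\quad\text{on }S. \tag{14}$$

For a Borel set $E\subset S$, the function
$$\Gamma_E(\theta):=\int_E\big(g(F_\theta)-g(F)\big)\,dt$$
is therefore finite and nondecreasing on $[-A-1,A+1]$.

Split $S$ into $S_0=\{w/f\le1\}$ and $S_j=\{2^{j-1}<w/f\le2^j\}$, $j\ge1$. Put $a_j=\int_{S_j}w\Psi\,dt$. On $S_j$ we have $2^jf\le Cw$ and $\log(2+j)\le C\log\log(1/f)$. Hence (14) and (12) yield

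$$2^j\big(\Gamma_{S_j}(A+1)-\Gamma_{S_j}(-A-1)\big)\le Ca_j,\qquad\sum_ja_j\log(2+j)<\infty. \tag{15}$$

*Step 2: maximal functions.* Let $\mu_j$ be the Stieltjes measure of $2^j\Gamma_{S_j}$, with this function extended by constants outside $[-A-1,A+1]$. Put
$$M_j(\theta):=\sup_{\eta>0}\frac{\mu_j([\theta-\eta,\theta+\eta])}{\eta}.$$
By (15) and the Hardy–Littlewood inequality, the set $\{M_j>x\}$ has Lebesgue measure at most $Ca_j/x$. Splitting the following integral at $x=(2+j)^{-2}$, we get
$$\int_{-A}^A(M_j\wedge1)\,d\theta\le\int_0^1\min\{2A,Ca_j/x\}\,dx\le\frac{2A}{(2+j)^2}+2Ca_j\log(2+j).$$
Thus $\sum_j(M_j\wedge1)<\infty$ almost everywhere. Each $M_j$ is also finite almost everywhere. Therefore

$$\sum_jM_j(\theta)<\infty\quad\text{for almost every }\theta\in[-A,A]. \tag{16}$$

*Step 3: conditions* (C2) *and* (C4). Let $0<h\le1/H$, and put
$$d_h=h^{-1}\big(g(F_\theta+hw)-g(F_\theta-hw)\big),\qquad \eta_j=Hh2^j.$$
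If $\eta_j\le1$, then (13) shows that $F_{\theta-\eta_j}\le F_\theta-hw$ and $F_\theta+hw\le F_{\theta+\eta_j}$ on $S_j$. For Borel sets $E\subset S_j$ it follows that

$$\int_Ed_h\,dt\le H2^j\,\frac{\Gamma_E(\theta+\eta_j)-\Gamma_E(\theta-\eta_j)}{\eta_j}\le HM_j(\theta). \tag{17}$$

If $\eta_j>1$, then $j\ge1$ and $f<2Hhw$ on $S_j$. At a point of $S_j$ with $F\le1/2$, put $v=(4H^2+1)hw$. Then $F\le v$ and $F_\theta+hw\le v$, and $v\le\delta$ for small $h$. Hence
$$d_h\le g(v)/h\le Cw\psi(F).$$
The same bound holds where $F>1/2$, by symmetry. So the sets $S_j$ with $\eta_j>1$ together contribute at most

$$C\int_{S\cap\{f<2Hh\}}w\,\psi(F)\,dt\longrightarrow0\qquad(h\downarrow0). \tag{18}$$

Now (4) and (16)–(18) give (C2) for almost every $\theta$.

Choose windows $I_k$ that increase to $S$ up to a null set. For almost every $\theta$, all the derivatives $\Gamma'_{S_j\setminus I_k}(\theta)$ exist, and they are nonincreasing in $k$. Moreover,
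$$\int_{-A}^A\Gamma'_{S_j\setminus I_k}\,d\theta\le\Gamma_{S_j\setminus I_k}(A)-\Gamma_{S_j\setminus I_k}(-A)\longrightarrow0\qquad(k\to\infty),$$
so they decrease to zero almost everywhere. By (16)–(18) and dominated convergence for series,
$$\limsup_{h\downarrow0}\int_{S\setminus I_k}d_h\,dt\le2H\sum_j2^j\,\Gamma'_{S_j\setminus I_k}(\theta).$$
The $j$th term of the series is at most $M_j(\theta)$, so the right-hand side tends to zero as $k\to\infty$. This is (C4).

*Step 4: conditions* (C1) *and* (C3). Fix a countable dense set $D\supset J$. By Lebesgue's theorem, for almost every $\theta$ the functions $\Gamma_I$ of all $D$-windows $I$ are differentiable at $\theta$. Fix such a $\theta$, a $D$-window $I$ and $\varepsilon>0$.

By (a), $f_\theta$ belongs to $\mathbb C_w^*$ and is bounded away from zero on $I$. So $I$ splits into $D$-windows $I_i$ on which $q_i\le f_\theta\le(1+\varepsilon)q_i$, with constants $q_i>0$. By (13), for small $h$ of either sign, $F_\theta+h$ lies on $I_i$ between
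$$F_{\theta+h/((1+\varepsilon)^2q_i)}\qquad\text{and}\qquad F_{\theta+(1+\varepsilon)h/q_i}.$$
Put $\Sigma=\sum_i\Gamma_{I_i}'(\theta)/q_i<\infty$. As $h\to0$, all limit points of $K_h(I)$, computed at $F_\theta$, lie in $[(1+\varepsilon)^{-2}\Sigma,\,(1+\varepsilon)\Sigma]$. The upper limit is thus finite and at most $(1+\varepsilon)^3$ times the lower limit. Since $\varepsilon$ was arbitrary, the two-sided limit exists.

So (C1)–(C4) hold for almost every $\theta$, and Theorem 2.2 applies. $\square$

The iterated logarithm entered when the maximal functions were summed. The next theorem shows that it is needed, even for the weights of [2] and for bounded $\psi$.

**Theorem 4.2** (*Sharpness of the iterated logarithm*). *Let $w=1/\phi_\lambda$ with $\lambda>1$. Let $\ell:(0,1/4]\to[1,\infty)$ be nonincreasing with $\ell(x)=o(\log\log(1/x))$ as $x\downarrow0$. Then there are an absolutely continuous distortion function $g$ and a df $F$ such that*

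(a) *$\psi$ is bounded, $0<F<1$, and both tails of $F$ decay at least exponentially,*

(b) *$\int w\,\ell(f)\,dt<\infty$,*

(c) *for almost every $\theta\in(0,1)$, $\rho_g$ is not directionally differentiable at $F_\theta\in\mathbb F_g$ tangentially to $\mathbb C_w$.*

**Proof.** *Step 1: a labeling of $[0,1)$.* Let $N=4^p$, and let $\theta_1,\theta_2,\ldots$ be the base-4 digits of $\theta\in[0,1)$. Define
$$\Lambda(\theta):=\sum_{i=0}^{p-1}4^i\,\theta_{N-4^i}.$$
Under Lebesgue measure, $\Lambda$ is uniform on $\{0,\ldots,N-1\}$.

Fix $\theta$ and put $j_0=\Lambda(\theta)$. For $j_0<j<N$, consider the 4-adic interval of length $4^{j-j_0-N}$ that contains $\theta$. Let $\pi_j$ be the proportion of this interval on which $\Lambda=j$.

Suppose that digit $i$ of $j_0$, that is, the coefficient of $4^i$, is $0$ or $1$. There are $4^i$ numbers $j$ whose digit $i$ is $3$ and whose higher digits agree with those of $j_0$. Each satisfies $4^i<j-j_0<4^{i+1}$. On the corresponding interval the digits of $\Lambda$ above $i$ are fixed, while digits $0,\ldots,i$ are independent and uniform. Hence $\pi_j=4^{-i-1}$ for these $j$. Different $i$ give different $j$, so
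$$\sum_{j>j_0}\pi_j\ge\tfrac14\,\#\{i:\theta_{N-4^i}\le1\}.$$
The count on the right is binomial with parameters $p$ and $1/2$. By Chebyshev's inequality,

$$\sum_{j>j_0}\pi_j\ge p/16\quad\text{outside a set of }\theta\text{ of measure at most }4/p. \tag{19}$$

*Step 2: the df.* We choose integers $1\le p_1<p_2<\cdots$ recursively. Write $N_k=4^{p_k}$, $\tau_k=(p_k/k)^{1/(\lambda-1)}$ and $\tau_0=1$. Take $p_k$ so large that

$$\tau_k>2\tau_{k-1},\qquad4^{-N_k}\le e^{-2\tau_k},\qquad k\,\ell(4^{-2N_k-1})\le2^{-k}p_k. \tag{20}$$

The last requirement can be met because $\log\log4^{2N+1}=O(p)$ for $N=4^p$. It implies $\sum_k1/p_k<\infty$. Let $\Lambda_k$ be the labeling for $p=p_k$.

Put $u_i=1/(1+4^i)$. Divide $[-2\tau_k,-\tau_k)$ into $N_k$ half-open intervals $I_{k,0},\ldots,I_{k,N_k-1}$ of equal length, numbered from right to left. Define
$$F(t):=\begin{cases}u_{N_k+j},&t\in I_{k,j},\\ u_{2N_k}\wedge e^t,&-\tau_{k+1}\le t<-2\tau_k,\\ 1-\tfrac12e^{-(t+\tau_1)},&t\ge-\tau_1.\end{cases}$$
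By (20), $F$ is a df with $0<F<1$, and $F(t)\le e^t$ for $t<-\tau_1$.

On $[-\tau_{k+1},-\tau_k)$ we have
$$\ell(f(t))\le\ell(4^{-2N_k-1})+\ell(e^t/2).$$
The integral of $w$ over this interval is at most $k/((\lambda-1)p_k)$, so the first term gives a convergent series by (20). The second term is $O(\log(2+|t|))$, and so is $\ell(f(t))$ on $[-\tau_1,\infty)$. This proves (b).

*Step 3: the distortion function.* Let $s(y)=e^y/(1+e^y)$. We define $g$ on $[0,1/2]$ by requiring that $g\circ s$ vanish at $-\infty$ and have the following Lebesgue density on $(-\infty,0]$. The density is $N_k4^{-N_k-j}$ at the points
$$y=z-(N_k+j)\log4\qquad\text{with }z\in[0,1)\text{ and }\Lambda_k(z)=j,$$
and it is zero elsewhere.

These pieces are disjoint because $\log 4>1$. The piece with index $i=N_k+j$ has mass $4^{-i}$. Hence $g(1/2)<1$, and for $u\le1/2$,
$$g(u)\le\sum_{i:\,4^{-i}\le u/(1-u)}4^{-i}\le8u/3.$$
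Extend $g$ linearly on $[1/2,1]$ so that $g(1)=1$. Then (a) holds, and every $F_\theta$ belongs to $\mathbb F_g$.

*Step 4: failure of* (C2). By the Borel–Cantelli lemma, almost every $\theta\in(0,1)$ satisfies the inequality in (19), with $p=p_k$, for all large $k$. Fix such $\theta$ and $k$. Write $N=N_k$ and $j_0=\Lambda_k(\theta)$, and for $j_0<j<N$ put
$$y_j=\theta-(N+j)\log4,\qquad r_j=4^{j-j_0-N}<1.$$
Put also
$$\eta=e^24^{-2N-j_0},\qquad h_k=\eta/w(2\tau_k).$$
By (20), $h_k\to0$. On $I_{k,j}$ we have $F_\theta=s(y_j)$. Since $s'(y)\le e^y$,
$$|s(y_j\pm r_j)-s(y_j)|\le r_je^{y_j+1}\le\eta.$$

We now bound $U_{h_k}$ and $L_{h_k}$, computed at $F_\theta$. On $[-2\tau_k,2\tau_k]$ we have $h_kw\ge\eta$. To the right of this interval, $F_\theta\ge1/2\ge s(y_j+r_j)$. To its left, $F_\theta\le s(\theta-2N\log4)\le s(y_j-r_j)$. It follows that
$$U_{h_k}\ge s(y_j+r_j)\quad\text{and}\quad L_{h_k}\le s(y_j-r_j)\qquad\text{on }I_{k,j}.$$

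The interval $[\theta-r_j,\theta+r_j]$ contains the 4-adic interval that defines $\pi_j$. So on $I_{k,j}$,
$$g(U_{h_k})-g(L_{h_k})\ge N4^{-N-j}r_j\pi_j=e^{-2}N\eta\,\pi_j.$$
Each $I_{k,j}$ has length $\tau_k/N$. Summing over $j$ and using (19), we obtain
$$\Delta_{h_k}(\mathbb R)\ge e^{-2}\tau_k\,w(2\tau_k)\,\frac{p_k}{16}\ge\frac{\tau_k^{1-\lambda}p_k}{16e^23^\lambda}=\frac{k}{16e^23^\lambda}.$$
This tends to infinity, so (C2) fails. Theorem 2.2(i) now gives (c). $\square$

## Appendix. Weighted empirical processes

Let the types (I), (M) and the exponent $\kappa_0$ be as in Section 3.3. The following result is known. In case (I) it is a special case of the Chibisov–O'Reilly theorem [11, Section 11.5]. In case (M) it follows from [9, Theorem 2.2].

**Theorem A.1.** *Let $\alpha_n$ be the empirical process of a sequence of type* (I) *or* (M) *with uniform marginals on $(0,1)$, and let $0<\kappa<\kappa_0$. Then $\alpha_n$ converges weakly, in the norm $\sup_{0<u<1}|v(u)|/(u(1-u))^\kappa$, to a tight centered Gaussian process $B^\circ$ with continuous paths.*

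**Corollary A.2.** *Let $(X_i)$ be of type* (I) *or* (M), *with a marginal df $F$ that is not a point mass. Let $w=(F(1-F))^\kappa$ with $0<\kappa<\kappa_0$. Then $\sqrt n(\hat F_n-F)\rightsquigarrow B^\circ\circ F$ in $\mathbb D_w$. The limit is tight and centered Gaussian, and it lies almost surely in $\mathbb C_w$.*

**Proof.** We may write $\sqrt n(\hat F_n-F)=\alpha_n\circ F$, using the quantile transformation in case (I) and the variables $F(X_i)$ in case (M). The map $v\mapsto v\circ F$ is linear and bounded for the norms in question, which gives the convergence. The limit is continuous wherever $F$ is.

Theorem A.1 with an exponent $\kappa'\in(\kappa,\kappa_0)$ shows that $|B^\circ\circ F|\le C(F(1-F))^{\kappa'}$ for an almost surely finite $C$. Given $\varepsilon>0$, we therefore have $|B^\circ\circ F|\le\varepsilon w$ outside the window $\{\eta\le F<1-\eta\}$ once $\eta$ is small enough. $\square$
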